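\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{An Averaging Argument and its Application to the\\ Convergence of Weighted Singular Value Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weighted singular value thresholding (WSVT) is a low-rank approximation model for which Dutta, Gong, Li and Shah gave an alternating direction algorithm and two convergence theorems. We give a short proof that the algorithm converges. Along each eigenvector of the weight, the gradient of the data term is a running average of bounded vectors, so the steps decay geometrically. No preliminary bound on the iterates or on the augmented Lagrangian is needed, and the step bound is independent of the data and the weight. The upper estimate for the objective values follows at once. The original argument for the sharper lower estimate is invalid, so we also give a complete proof of that estimate. Both theorems thus hold as stated.
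\end{abstract}

\section{Introduction}

Singular value thresholding (SVT) approximates a matrix $X\in\mathbb{R}^{m\times n}$ by the solution of
\begin{equation}\label{svt}
\min_B\Big\{\frac12\|X-B\|_F^2+\tau\|B\|_*\Big\},
\end{equation}
where $\tau>0$ and $\|\cdot\|_*$ is the nuclear norm. \citet[Theorem 2.1]{cai} showed that if $X=\sum_i\sigma_iu_iv_i^T$ is a singular value decomposition (SVD), then this solution is $\sum_i(\sigma_i-\tau)_+u_iv_i^T$. To reduce the influence of outliers, \citet{dutta} inserted a non-singular weight $W\in\mathbb{R}^{n\times n}$ and obtained the WSVT problem
\begin{equation}\label{wsvt}
\min_B\Big\{\frac12\|(X-B)W\|_F^2+\tau\|B\|_*\Big\}.
\end{equation}
They applied an alternating direction method with geometrically growing penalties $\mu_k$. Their Theorem~1 says that the iterates converge, and their Theorem~2 estimates the objective values from both sides.

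Their analysis descends from \citet{lin} and \citet{oreifej}. It first bounds the multipliers. It next bounds the iterates, by a perturbed contraction estimate involving the least eigenvalue of $W^TW$, and from this it bounds a second sequence of multipliers. Convergence of the two blocks of variables is then deduced in turn. For a closely related weighted model, \citet{xu} bound the multipliers, then the augmented Lagrangian, and then the iterates, and conclude that successive differences tend to zero. \citet{chan} treat general denoisers, with a proof completed by \citet{gavaskar}, but they assume that the data term has a bounded gradient. The quadratic in \eqref{wsvt} does not.

In this paper we remove the need to bound the iterates first. We start from the same normal equation as \citet{dutta} and read it as an exact convex combination for the gradient. A convex combination cannot leave a ball, and this gives convergence with explicit constants. Two ingredients are standard: reading the multiplier bound off the SVD \citep{gu,xu}, and the one-step estimate for the augmented Lagrangian, which we compute as \citet{dutta} do.

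This argument proves everything in the two theorems except the lower estimate in Theorem~2. Our proof of that estimate is longer than the printed one, but the printed one is not valid, and we know of no earlier correct proof. Ours adapts the monotonicity of subgradient norms in the proximal point method \citep{guler}. It also uses a short matrix identity, related to the pseudoinverse formula for the curvature of the semidefinite cone \citep{shapiro}.

Section~2 recalls the algorithm and Section~3 states the theorems. Section~4 uses two scalar examples to explain why Theorem~2 needs a new proof. All proofs of the theorems are in Appendix~A.

\section{The WSVT iteration}

From now on $\|\cdot\|$ is the Frobenius norm (the Euclidean norm for vectors) and $\|\cdot\|_2$ is the spectral norm. The augmented Lagrangian for \eqref{wsvt} is
\[
L(C,D,Y,\mu)=\frac12\|XW-C\|^2+\tau\|D\|_*+\langle Y,D-CW^{-1}\rangle+\frac{\mu}{2}\|D-CW^{-1}\|^2 .
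\]
Fix $\mu_0>0$ and $\rho>1$, and let $\mu_k=\rho^k\mu_0$. The algorithm starts from $C_0=XW$, $D_0=X$, $Y_0=0$ and sets
\begin{align*}
C_{k+1}&=\arg\min_C L(C,D_k,Y_k,\mu_k),\\
D_{k+1}&=\arg\min_D L(C_{k+1},D,Y_k,\mu_k),\\
Y_{k+1}&=Y_k+\mu_k(D_{k+1}-C_{k+1}W^{-1}).
\end{align*}
We write
\[
B_k=C_kW^{-1},\qquad R_k=D_k-B_k,\qquad H=WW^T,\qquad G_k=(B_k-X)H,
\]
so that $G_k$ is the gradient of the data term of \eqref{wsvt} at $B_k$. Differentiating with respect to $B=CW^{-1}$ in the first subproblem gives
\begin{equation}\label{normal}
G_{k+1}=Y_k+\mu_k(D_k-B_{k+1}).
\end{equation}
After completing the square, the second subproblem has the form \eqref{svt}. Hence, if $\sum_i\sigma_iu_iv_i^T$ is an SVD of $B_{k+1}-Y_k/\mu_k$, then
\begin{equation}\label{clip}
D_{k+1}=\sum_i(\sigma_i-\tau/\mu_k)_+\,u_iv_i^T,\qquad
Y_{k+1}=-\sum_i\min\{\mu_k\sigma_i,\tau\}\,u_iv_i^T .
\end{equation}

\section{Convergence analysis}

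For $k\ge1$ put
\[
f_k=\frac12\|XW-C_k\|^2+\tau\|D_k\|_*,\qquad L_k=L(C_k,D_k,Y_{k-1},\mu_{k-1}).
\]
Constants in $O(\cdot)$ may depend on $X,W,\tau,\mu_0,\rho$, but not on $k$. The following are Theorems~1 and~2 of \citet{dutta}, with the constant in the first made explicit.

\begin{theorem}\label{thm1}
\begin{enumerate}
\item[(i)] Both $\{C_k\}$ and $\{D_k\}$ converge, and for all $k\ge1$,
\[
\|D_k-C_kW^{-1}\|\le\frac{2\rho\tau\sqrt n}{\mu_k}.
\]
\item[(ii)] The sequence $\{L_k\}$ is bounded, and for all $k\ge1$,
\[
L_{k+1}-L_k\le\frac{\mu_k+\mu_{k-1}}{2}\|D_k-C_kW^{-1}\|^2=O(\mu_k^{-1}).
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm2}
The limits $C_\infty$ and $D_\infty$ satisfy $C_\infty=D_\infty W$. With $f_\infty=\frac12\|XW-C_\infty\|^2+\tau\|D_\infty\|_*$, we have
\[
-O(\mu_{k-1}^{-2})\le f_k-f_\infty\le O(\mu_{k-1}^{-1}).
\]
\end{theorem}

Appendix~A derives both theorems directly from the formulas of Section~2.

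\section{Examples}

Both examples have $m=n=1$ and $W=1$. Neither is used in the proofs.

\subsection{The upper estimate is sharp}

Take $X=2$, $\tau=1$ and $\mu_0=\rho=2$. Then $B_1=2$, $D_1=3/2$ and $Y_1=-1$. By \eqref{normal}, \eqref{clip} and induction, for $k\ge2$,
\[
Y_k=-1,\qquad B_k=D_k=1+e_k,\qquad e_k=\frac12\prod_{j=1}^{k-1}(1+\mu_j^{-1})^{-1}.
\]
The $e_k$ decrease to some $e_\infty>0$, and $L_k=f_k=(3+e_k^2)/2$. Therefore
\[
L_k-f_\infty=f_k-f_\infty\ge e_\infty(e_k-e_{k+1})\ge e_\infty^2/\mu_k .
\]
The original proof of Theorem~\ref{thm2} treats $(C_k,D_k)$ as a joint minimizer of $L(\cdot,\cdot,Y_{k-1},\mu_{k-1})$ and deduces $L_k\le f_\infty$, which fails here. Note also that the limit $1+e_\infty$ differs from the minimizer $1$ of \eqref{wsvt}. \citet[Theorem 3]{lin} observed this effect of summable $\mu_k^{-1}$ for robust PCA.

\subsection{The lower estimate needs more than convexity}

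The original proof of the lower estimate uses $\|a+b\|^2\ge\|a\|^2-\|b\|^2$, which is false for $a=2$, $b=-1$. Convexity and bounded subgradients do not suffice to repair it. Indeed, replace $\tau\|\cdot\|_*$ by the convex Lipschitz function $h$ given by
\[
h(0)=0,\qquad h'(d)=-1+\tfrac12\min\{d_+,1\}^{\alpha},\qquad \alpha=\log_3(3/2).
\]
The second subproblem becomes $h'(D_{k+1})=-Y_{k+1}$. For $X=-1$, $\mu_0=1/2$ and $\rho=2$, substitution shows that the iterates are
\[
B_1=-1,\qquad B_{k+1}=0,\qquad D_k=3^{-k},\qquad Y_k=1-\tfrac12(2/3)^k\qquad(k\ge1).
\]
The limit $0$ is the true minimizer. Yet $f_k-f_\infty=h(3^{-k})\le-3^{-k}/2$ for $k\ge2$, while $\mu_{k-1}^{-2}=4^{2-k}$. So a proof must use some further property of the nuclear norm. Lemma~\ref{flat} provides one.

\section{Conclusion and Future Research}

The WSVT iteration converges because thresholding clips the multipliers and the least-squares step averages bounded combinations of them. Finer structure of the nuclear norm is needed only for the lower estimate on the objective. Neither theorem asserts that the limit solves \eqref{wsvt}. It would be useful to have sharp bounds, in terms of $\mu_0$, $\rho$ and $W$, on its distance from the solution.

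\section*{Appendix A.}

We use $\sum_{j\ge k}\mu_j^{-s}=O(\mu_k^{-s})$, for fixed $s>0$, without comment. There are two lemmas. The first is the averaging argument, and it is the only one that Theorem~\ref{thm1} needs.

\begin{lemma}\label{average}
Let $c=(1+2\rho)\tau$. For all $k\ge0$,
\[
\|R_k\|_2\le 2\rho\tau/\mu_k\qquad\text{and}\qquad\|B_{k+1}-B_k\|\le 2c\sqrt n/\mu_k .
\]
\end{lemma}

\begin{proof}
By \eqref{clip}, $\|Y_k\|_2\le\tau$. The first bound follows, since $R_0=0$ and $\mu_kR_k=\rho(Y_k-Y_{k-1})$ for $k\ge1$. Thus $N_k=Y_k+\mu_kR_k$ has $\|N_k\|_2\le c$, and \eqref{normal} reads
\begin{equation}\label{step}
\mu_k(B_{k+1}-B_k)=N_k-G_{k+1}.
\end{equation}
Let $q$ be a unit eigenvector of $H$, with eigenvalue $\lambda>0$. Applying \eqref{step} to $Hq=\lambda q$ gives $\mu_k(G_{k+1}-G_k)q=\lambda(N_k-G_{k+1})q$, that is,
\[
G_{k+1}q=\frac{\mu_k}{\mu_k+\lambda}\,G_kq+\frac{\lambda}{\mu_k+\lambda}\,N_kq .
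\]
As $G_0=0$, the vector $G_kq$ never leaves the ball of radius $c$. So $\|(B_{k+1}-B_k)q\|\le2c/\mu_k$ by \eqref{step}. Sum the squares over an orthonormal eigenbasis of $H$.
\end{proof}

The second lemma is used only in the last case of the lower estimate.

\begin{lemma}\label{flat}
If $D_k\to D$ and $Y_k\to Y$, then $\phi(A)=\tau\|A\|_*+\langle Y,A\rangle$ satisfies
\[
\phi(D_k)-\phi(D)=O\big(\|D_k-D\|\,\|Y_k-Y\|^2+\|D_k-D\|^2\big).
\]
\end{lemma}

\begin{proof}
Let $\widetilde A=\left(\begin{smallmatrix}0&A\\A^T&0\end{smallmatrix}\right)$ be the usual symmetric dilation. If $A=\sum_is_iu_iv_i^T$ is an SVD with all $s_i>0$, then the nonzero eigenvalues of $\widetilde A$ are $\pm s_i$, with eigenvectors $\binom{u_i}{\pm v_i}$. So the projection of $\widetilde A$ onto the positive semidefinite cone is
\[
\Pi(A)=\frac12\sum_is_i\binom{u_i}{v_i}\binom{u_i}{v_i}^{T}.
\]
With $M=\tau I+\widetilde Y$ we have $\phi(A)=\tr(M\,\Pi(A))$.

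Put $P_k=\Pi(D_k)$, $P=\Pi(D)$ and $M_k=\tau I+\widetilde Y_k$. Then $E=M-M_k$ has norm $\sqrt2\|Y_k-Y\|$. Since projections onto closed convex sets are nonexpansive, $\Delta=P_k-P$ has norm at most $\sqrt2\|D_k-D\|$. By \eqref{clip}, $Y_kv_i=-\tau u_i$ and $Y_k^Tu_i=-\tau v_i$ for each pair that occurs in $D_k$ with positive coefficient. Hence $M_kP_k=0$, and in the limit $MP=0$.

It follows that $\phi(D)=0$, $MP_k=EP_k$ and $EP=M_k\Delta$. Writing $\dagger$ for the pseudoinverse and using $P=PP^\dagger P$, we get
\[
MP_kM=EP_kE=E\Delta E+M_k\Delta P^\dagger\Delta M_k .
\]
Finally, $\phi(D_k)=\tr(MP_k)=\tr(M^\dagger\,MP_kM)$. The claim follows because $M^\dagger$ and $P^\dagger$ are fixed and $\|M_k\|_2\le2\tau$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm1}]
(i) Lemma~\ref{average} gives the stated bound, as $\|R_k\|\le\sqrt n\|R_k\|_2$. It also shows that the steps of $\{B_k\}$ are summable. So $B_k$ and $D_k=B_k+R_k$ have a common limit $D_\infty$, with
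\begin{equation}\label{rate}
\|B_k-D_\infty\|+\|D_k-D_\infty\|=O(\mu_k^{-1}),
\end{equation}
and $C_k=B_kW\to D_\infty W$.

(ii) By (i) and $\|Y_{k-1}\|_2\le\tau$, the sequence $L_k=f_k+\langle Y_{k-1},R_k\rangle+\frac12\mu_{k-1}\|R_k\|^2$ converges, so it is bounded. Neither minimization increases $L$, and $Y_k-Y_{k-1}=\mu_{k-1}R_k$. Therefore
\[
L_{k+1}-L_k\le L(C_k,D_k,Y_k,\mu_k)-L_k=\Big(\mu_{k-1}+\frac{\mu_k-\mu_{k-1}}2\Big)\|R_k\|^2 .
\]
This is the stated bound, and it is $O(\mu_k^{-1})$ by (i).
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm2}]
We have just seen that $C_\infty=D_\infty W$. The objective is Lipschitz on bounded sets, so \eqref{rate} gives $|f_k-f_\infty|=O(\mu_k^{-1})$, and hence the upper estimate.

It suffices to prove the lower estimate for large $k$. Put
\[
G=(D_\infty-X)H,\quad \phi(A)=\tau\|A\|_*+\langle G,A\rangle,\quad p_k=\phi(D_k)-\phi(D_\infty),\quad Z_k=G-Y_k .
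\]
By \eqref{clip}, $\langle-Y_k,A\rangle\le\tau\|A\|_*$ for all $A$, with equality at $A=D_k$. So $Z_k$ is a subgradient of $\phi$ at $D_k$, and $\{Z_k\}$ is bounded. Subtracting the multiplier update from \eqref{normal} and using \eqref{rate} gives
\begin{equation}\label{prox}
\mu_k(D_k-D_{k+1})=G_{k+1}-Y_{k+1}=Z_{k+1}+O(\mu_k^{-1}).
\end{equation}
Since $\langle z,z+e\rangle\ge\frac12\|z\|^2-\frac12\|e\|^2$, it follows that
\[
p_j-p_{j+1}\ge\langle Z_{j+1},D_j-D_{j+1}\rangle\ge\frac{\|Z_{j+1}\|^2}{2\mu_j}-O(\mu_j^{-3}).
\]
Summing over $j\ge k$ and using $p_j\to0$, we obtain
\begin{equation}\label{descent}
\mu_kp_k\ge\tfrac12\|Z_{k+1}\|^2-O(\mu_k^{-2}).
\end{equation}
The data term lies above its tangent at $D_\infty$, so $f_k-f_\infty\ge p_k-\langle G,R_k\rangle$. As $\mu_kR_k=\rho(Z_{k-1}-Z_k)$, inequality \eqref{descent} yields
\begin{equation}\label{lower}
\mu_k(f_k-f_\infty)\ge\tfrac12\|Z_{k+1}\|^2-\rho\|G\|\,\|Z_k-Z_{k-1}\|-O(\mu_k^{-2}).
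\end{equation}

Subgradients are monotone, so $\langle Z_k-Z_{k+1},D_k-D_{k+1}\rangle\ge0$. With \eqref{prox}, this gives
\[
\|Z_k\|^2-\|Z_{k+1}\|^2-\|Z_k-Z_{k+1}\|^2=2\langle Z_k-Z_{k+1},Z_{k+1}\rangle\ge-O(\mu_k^{-1}).
\]
Thus $\|Z_k\|^2+K_0/\mu_k$ is nonincreasing for a large constant $K_0$, and $\|Z_k\|$ tends to a limit $\ell$. The same inequality then shows that $Z_k-Z_{k+1}\to0$.

\emph{Case $\ell>0$.} The right side of \eqref{lower} tends to $\ell^2/2$, so $f_k>f_\infty$ for large $k$.

\emph{Case $\ell=0$.} Now $Y_k\to G$, and $a_k=\mu_k^{-1}+\sup_{j\ge k}\|Z_j\|$ decreases to $0$. Summing the steps in \eqref{prox} gives $\|D_k-D_\infty\|=O(a_k/\mu_k)$. By Lemma~\ref{flat},
\[
\mu_kp_k=O(a_k^3+a_k^2/\mu_k)=O(a_k^3).
\]
Then \eqref{descent} gives $\|Z_{k+1}\|\le K(a_k^{3/2}+\mu_k^{-1})$ for a constant $K$. The right side decreases in $k$, so it also bounds $\sup_{j\ge k+1}\|Z_j\|$. Consequently,
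\[
\mu_{k+1}a_{k+1}\le\rho K\sqrt{a_k}\cdot\mu_ka_k+\rho K+1 .
\]
Eventually $\rho K\sqrt{a_k}\le\frac12$, so $\{\mu_ka_k\}$ is bounded. Hence $Z_k=O(\mu_k^{-1})$, and \eqref{lower} gives $f_k-f_\infty\ge-O(\mu_k^{-2})$.

Since $\mu_k=\rho\mu_{k-1}$, the lower estimate holds in both cases.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Cai et~al.(2010)]{cai}
J.-F. Cai, E.~J. Cand\`es, and Z.~Shen.
A singular value thresholding algorithm for matrix completion.
\emph{SIAM Journal on Optimization}, 20(4):1956--1982, 2010.

\bibitem[Chan et~al.(2017)]{chan}
S.~H. Chan, X.~Wang, and O.~A. Elgendy.
Plug-and-play ADMM for image restoration: Fixed-point convergence and applications.
\emph{IEEE Transactions on Computational Imaging}, 3(1):84--98, 2017.

\bibitem[Dutta et~al.(2017)]{dutta}
A.~Dutta, B.~Gong, X.~Li, and M.~Shah.
Weighted singular value thresholding and its application to background estimation.
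arXiv:1707.00133, 2017.

\bibitem[Gavaskar and Chaudhury(2019)]{gavaskar}
R.~G. Gavaskar and K.~N. Chaudhury.
On the proof of fixed-point convergence for plug-and-play ADMM.
arXiv:1910.14325, 2019.

\bibitem[Gu et~al.(2017)]{gu}
S.~Gu, Q.~Xie, D.~Meng, W.~Zuo, X.~Feng, and L.~Zhang.
Weighted nuclear norm minimization and its applications to low level vision.
\emph{International Journal of Computer Vision}, 121(2):183--208, 2017.

\bibitem[G\"uler(1991)]{guler}
O.~G\"uler.
On the convergence of the proximal point algorithm for convex minimization.
\emph{SIAM Journal on Control and Optimization}, 29(2):403--419, 1991.

\bibitem[Lin et~al.(2010)]{lin}
Z.~Lin, M.~Chen, and Y.~Ma.
The augmented Lagrange multiplier method for exact recovery of corrupted low-rank matrices.
arXiv:1009.5055, 2010 (numbering as in the revised version).

\bibitem[Oreifej et~al.(2013)]{oreifej}
O.~Oreifej, X.~Li, and M.~Shah.
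Simultaneous video stabilization and moving object detection in turbulence.
\emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 35(2):450--462, 2013.

\bibitem[Shapiro(1997)]{shapiro}
A.~Shapiro.
First and second order analysis of nonlinear semidefinite programs.
\emph{Mathematical Programming}, 77:301--320, 1997.

\bibitem[Xu et~al.(2017)]{xu}
J.~Xu, L.~Zhang, D.~Zhang, and X.~Feng.
Multi-channel weighted nuclear norm minimization for real color image denoising.
arXiv:1705.09912, 2017.

\end{thebibliography}

\end{document}
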